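# Limits of Reversible Spectral Matching for Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kresin, Tang, Baeumer and Wang showed that a Hawkes process with a nonincreasing kernel shares its Bartlett spectrum with a Poisson branching process whose kernel is even. We study how far this extends. At branching ratio $m$, the total factor by which a kernel may rise while an even match remains guaranteed is $1+\Theta(1/\log\frac1{1-m})$, uniformly in $0<m<1$. We also show that a one-sided kernel tending to zero at the origin is determined by its spectrum, up to time reversal, among all nonnegative subcritical kernels on the line. Finally, we characterize this rigidity for bounded separable space–time kernels that are unimodal in time and radially nonincreasing in space. It holds whenever the spatial factor is Gaussian, so the monotone matching theorem fails in space–time.

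## 1 Introduction

A Hawkes model makes two claims about a sequence of events: that the events come in families, and that children follow their parents. The Bartlett spectrum speaks to the first claim. Whether it can speak to the second depends on which alternatives are admitted.

Kresin, Tang, Baeumer and Wang [10] give two reversible alternatives with the spectrum of a given Hawkes process. The first reflects whole clusters at random. It is always available, but in general it leaves the class of branching models. The second stays in that class and replaces the delay density by an even displacement density. They construct it when the delay density is nonincreasing. We ask how much of this hypothesis is needed, and what the spectrum reveals when it fails.

We prove three results. First, we find the order of the tolerance for nonmonotonicity. Put $L=\log\frac1{1-m}$, where $m$ is the branching ratio. An even match exists whenever the increases of the kernel multiply to less than $1+c/L$, with $c>0$ absolute. A single upward jump by any factor above $1+2/L$ can destroy it. Thus no fixed factor greater than one is admissible for all $m$, but the tolerance vanishes only logarithmically. The argument of [10] gives a tolerance of order $1-m$ near criticality.

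Second, if a one-sided kernel tends to zero at the origin, then it and its mirror image are the only subcritical kernels with its spectrum. Allowing overdispersed offspring numbers of finite variance produces no further matching kernels.

Third, consider a bounded space–time kernel $mh(t)f(x)$, with $h$ unimodal and $f$ radially nonincreasing. It has a two-sided match exactly when $h(0+)>0$ and $f*f$ is bounded by a multiple of $f$. For example, exponential decay in time with Gaussian spread in space has no two-sided match at any branching ratio.

For these rigid kernels, second-order structure certifies, within the Poisson branching class, that all children lie on the same side of their parents in time. It cannot say which side.

### 1.1 Relation to the literature

The spectrum and the cluster representation of a Hawkes process are due to Hawkes [6] and Hawkes and Oakes [7]; see [2] for spatial versions. Bacry and Muzy [1] show that second-order structure identifies the kernel within the causal class. Cheysson and Lang [3] fit noncausal kernels by spectral methods. Our uniqueness statements allow such noncausal competitors. Recent work compares Hawkes models with a different alternative, a hidden environment, at second order [8] and in law [12].

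The closest result is the monotone matching theorem of [10]. Its positivity step can be read as the compound Poisson case of Vigon's theorem of philanthropy [14, 4]. We use that theorem in a compactness argument, and our two-sided matches follow Vigon's idea of building a walk from two prescribed ladder-height laws. We also use the logarithmic series from the Wiener–Hopf theory of random walks [5, Chapter XVIII] and Pruitt's method for exit times [13]. The condition $f*f\le Df$ is familiar from estimates for convolution semigroups [9]. We know of no earlier determination of the tolerance, or of the rigidity criteria below.

## 2 Spectral matches for branching clusters

This section fixes conventions and records two ways of rewriting the matching condition.

We work on $\mathbb R\times\mathbb R^d$, with time first; $d=0$ gives the line. A *kernel* is a nonnegative integrable function with mass in $(0,1)$. It is *one-sided* if it vanishes for $t<0$, and *two-sided* if it has positive mass on both $\{t>0\}$ and $\{t<0\}$. Write $\check g(z)=g(-z)$ and $\widehat g(\omega)=\int e^{-\mathrm i\omega\cdot z}g(z)\,dz$, and let $\delta$ be the unit mass at the origin.

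The stationary Poisson branching process with immigrant rate $\nu$ and kernel $g$ of mass $m$ has intensity $\lambda=\nu/(1-m)$ and Bartlett spectrum $\Gamma=\lambda/|1-\widehat g|^2$ [6, 2]. Since $\Gamma\to\lambda$ at infinity, another such process, with kernel $G$, has the same spectrum exactly when it has the same immigrant rate and
$$|1-\widehat G|=|1-\widehat g|.$$
We then call $G$ a *match* of $g$. An even match generates a reversible process. We call $g$ *rigid* if its only matches are $g$ and $\check g$.

### 2.1 The even candidate

Write $1-\sqrt{1-z}=\sum_{n\ge1}s_nz^n$. The coefficients $s_n$ are positive and decreasing.

**Lemma 2.1 (Criterion for an even match).** *For a one-sided kernel $g$, put*
$$k=\sum_{n\ge1}s_ng^{*n},\qquad F=k+\check k-k*\check k,\qquad \rho=g+\check g-g*\check g .$$
*Then $1-\widehat F=|1-\widehat g|$ and*
$$2F=\rho+F*F.\tag{2.1}$$
*An even match exists if and only if $F\ge0$ a.e., and it is then $F$.*

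*Proof.* We have $1-\widehat F=|1-\widehat k|^2=|1-\widehat g|$, and squaring gives (2.1). For an even kernel $G$, the function $1-\widehat G$ is positive. Hence $G$ is a match exactly when $\widehat G=\widehat F$. ∎

### 2.2 The cepstrum

For any kernel $G$, set
$$\Lambda_G=\sum_{n\ge1}\frac{G^{*n}}n,\qquad \ell_G=\Lambda_G+\check\Lambda_G .$$
Then $\widehat{\ell_G}=-2\log|1-\widehat G|$, so $G$ matches $g$ exactly when $\ell_G=\ell_g$. Comparing coefficients also gives
$$\Lambda_G*G^{*j}\le(j+1)\Lambda_G.\tag{2.2}$$

**Lemma 2.2 (Two-sided kernels reach every time lag).** *A one-sided kernel is rigid if and only if it has no two-sided match. If $G$ is two-sided and $t_0\in\mathbb R$, then for some $j\ge1$ and $y\in\mathbb R^d$, the function $G^{*j}$ is bounded below by a positive constant a.e. near $(t_0,y)$.*

*Proof.* If $G$ and $g$ are one-sided and match, then $\Lambda_G=\ell_g\mathbf 1_{\{t>0\}}=\Lambda_g$, so $G=g$. Matches supported in $\{t<0\}$ are handled by reflection.

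For the second claim, consider the points near which some power $G^{*j}$ is bounded below. They form an open additive semigroup. Put $G_\pm=\min(G,1)\mathbf 1_{\{\pm t>0\}}$. The functions $G_\pm*G_\pm$ are continuous and nonzero, so the time projection of the semigroup contains an interval of positive numbers and a negative number. It therefore contains a positive half-line, and hence all of $\mathbb R$. ∎

## 3 The tolerance of the even match for nonmonotone kernels

Here $d=0$. Define the *rise* $\mathcal R(h)$ of a probability density $h$ on $(0,\infty)$ as the infimum of the $C\ge1$ for which
$$h=wh_0\ \text{a.e.},\qquad h_0\text{ nonincreasing},\qquad w\text{ nondecreasing},\qquad 1\le w\le C.$$
Nonincreasing densities have rise one. For positive continuous $h$, the quantity $\log\mathcal R(h)$ is the total upward variation of $\log h$. For bounded unimodal $h$, the rise is $\sup h/h(0+)$. Let
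$$\mathcal R^*(m)=\inf\{\mathcal R(h):\ mh\text{ has no even match}\}.$$

**Theorem 3.1 (Sharp order of the tolerance).** *There is an absolute constant $c>0$ such that the following hold for all $0<m<1$, with $L=\log\frac1{1-m}$.*

*(i) If $\mathcal R(h)<1+c/L$, then $mh$ has an even match.*

*(ii) For every $C>1+2/L$ there is a bounded, compactly supported density $h$, nonincreasing apart from one upward jump by the factor $C$, such that $mh$ has no even match.*

*Thus*
$$\frac cL\le\mathcal R^*(m)-1\le\frac2L .$$
*Moreover, $\mathcal R^*(m)\sim2/m$ as $m\downarrow0$.*

For instance, one doubling can rule out an even match as soon as $m>1-e^{-2}$.

**Remark 3.2 (Comparison with the random-sum construction).** The construction in [10] writes $F=\sum s_n\rho^{*n}$ and uses $\rho\ge0$. This works when $\mathcal R(h)\le1/m$, and that bound cannot be raised. Indeed, if $C>1/m$ and $h\propto\mathbf 1_{(0,\eta)}+C\mathbf 1_{[\eta,1)}$, then $\rho(0+)\to m/C-m^2<0$ as $\eta\downarrow0$. Near criticality, part (i) therefore covers kernels for which $\rho$ changes sign. Its proof, in the appendix, applies a maximum principle to (2.1).

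## 4 Rigid spectra

We now exclude all two-sided matches, whether even or not.

### 4.1 Kernels vanishing at the origin

**Theorem 4.1 (Rigidity on the line).** *Let $0<m<1$, and let $h$ be a probability density on $(0,\infty)$ with*
$$\liminf_{\eta\downarrow0}\frac1\eta\int_0^\eta h=0.$$
*Then $mh$ is rigid.*

*More generally, consider a stationary branching cluster process with Poisson immigrants whose offspring number has mean $m'\in(0,1)$ and finite variance $v\ge m'$. Let its displacements be i.i.d. with density $\varphi$ on $\mathbb R$, independent of the genealogy. If its spectrum is that of a Hawkes process with kernel $mh$, then $v=m'=m$ and $\varphi\in\{h,\check h\}$.*

The hypothesis covers lognormal delays, gamma and Weibull delays with shape greater than one, and every kernel with a dead time. For mixed Poisson offspring, the conclusion $v=m'$ forces the productivity to be deterministic.

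### 4.2 Space–time kernels

Let $g(t,x)=mh(t)f(x)$. Here $0<m<1$, $h$ is a probability density on $(0,\infty)$, and $f$ is a bounded, radially nonincreasing probability density on $\mathbb R^d$. Let $D\in[1,\infty]$ be the least constant with $f*f\le Df$ a.e., with $D=\infty$ if there is none. When $d=0$, take $f=D=1$.

**Theorem 4.2 (Rigidity criterion).** *If $h$ is bounded and unimodal, possibly with mode $0$, then $g$ is rigid if and only if $h(0+)=0$ or $D=\infty$.*

**Proposition 4.3 (Even matches at small branching ratio).** *If $mD<1$ and*
$$\mathcal R(h)\big(1-\sqrt{1-mD}\big)\le1-mD,$$
*then $g$ has a match that is even in $t$ and in $x$ separately.*

Integrating $f*f\le Df$ against $e^{\theta\cdot x}$ shows that $D$ bounds every finite value of the moment generating function of $f$. Hence $D=\infty$ for Gaussian $f$, for $f\propto e^{-|x|}$, and for compactly supported $f$. If instead $f\propto(1+|x|^2)^{-q}$ with $2q>d$, then $f*f(x)\le2f(x/2)\le2\cdot4^qf(x)$. The Gaussian and power-law spatial kernels used for earthquakes [11] thus fall on opposite sides of the criterion.

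## 5 Discussion

Within the Poisson branching class, the second-order ambiguity found in [10] depends on the shape of the kernel. It survives a rise of order $1/L$ beyond monotonicity and, in the worst case, no more. It disappears when the kernel starts from zero. For the space–time kernels of Theorem 4.2, it also disappears when the spatial spread is Gaussian.

These conclusions have limits. They concern exact spectra, and we give no sampling theory. They do not affect the cluster-reflection null of [10], which lies in a larger model class. Theorem 3.1(ii) excludes even kernels only, and Theorem 4.1 does not cover underdispersed offspring. Finally, the constant $c$ comes from compactness, and we do not determine whether $L(\mathcal R^*(m)-1)$ converges as $m\uparrow1$.

## Appendix A. Proofs and technical remarks

### A.1 Proof of Theorem 3.1(ii)

For a one-sided kernel $g=mh$ on the line, define
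$$U=\sum_{n\ge0}k^{*n},\qquad V=(\delta-\check k)*U,\qquad J=\int_0^\infty k(v)\,U[0,v]\,dv .$$
The measure $U$ has mass $(1-m)^{-1/2}$. The signed measure $V$ has mass one, is nonpositive on $(-\infty,0)$, and satisfies $V(-\infty,0)=-J$. Since $U[0,v]\le(1-\int_0^vk)^{-1}$,
$$J\le-\log\Big(1-\int k\Big)=L/2.\tag{A.1}$$

**Monotone kernels approach this bound.** Write $(1-z)^{-1/2}=\sum_{j\ge0} u_jz^j$, and let $X_1,X_2,\dots$ be i.i.d. with density $h$. Then
$$J=\sum_{i\ge1,\,j\ge0}s_iu_jm^{i+j}\,\mathbb P(X_1+\dots+X_i\ge X_{i+1}+\dots+X_{i+j}).$$
Take $h_A(t)=\{(1+t)\log(1+A)\}^{-1}\mathbf 1_{(0,A)}(t)$. We may write $X_l=(1+A)^{\xi_l}-1$ with the $\xi_l$ independent and uniform on $(0,1)$. As $A\to\infty$, the largest of $X_1,\dots,X_{i+j}$ almost surely comes to exceed the sum of the others. The probability above therefore tends to $i/(i+j)$.

For $n\ge1$, the sum $\sum_{i+j=n}is_iu_j$ is the coefficient of $z^n$ in $z/\{2(1-z)\}$, which is $1/2$. By dominated convergence, $J\to\sum_n m^n/(2n)=L/2$.

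Fix $A$ with $(C-1)J>1$, and let $V$ correspond to $mh_A$. There are then $\xi_0,\beta>0$ such that
$$1+(C-1)V(-\infty,-\xi]\le-\beta,\qquad0<\xi<\xi_0.\tag{A.2}$$

**Adding a distant jump.** For large $T$, put
$$e_T=\mathbf 1_{(0,T)}+C\mathbf 1_{[T,2T)},\qquad p_T=\Big(m-\frac{1+C}T\Big)h_A,\qquad g_T=p_T+T^{-2}e_T .$$
The kernel $g_T$ has mass $m$ and the required shape. Its even candidate $F_T$ is a series in the terms $g_T^{*i}*\check g_T^{*j}$, $i+j\ge1$, with coefficients bounded by one. Expand these terms according to the number of factors $T^{-2}e_T$ or $T^{-2}\check e_T$, and evaluate at $x=T-\xi$ with $0<\xi<\xi_0$.

Terms with no such factor vanish unless $i\ge x/A$, and are bounded by $\|h_A\|_\infty m^{i+j}$. Their sum is exponentially small in $T$.

For given $i,j$ with $i+j=n$, the terms with at least two such factors total at most $\binom n2m^{n-2}C(1+C)T^{-3}$. To see this, bound the first such factor in $L^\infty$ and all other factors in $L^1$. These terms sum to $O(T^{-3})$.

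The terms with exactly one such factor are obtained by differentiating $1-\sqrt{1-z_1}\sqrt{1-z_2}$. They sum to
$$\frac{1}{2T^2}\{(e_T*V_T)(x)+(e_T*V_T)(-x)\},$$
where $V_T$ corresponds to $p_T$. Now $V_T\to V$ in total variation. Uniformly in $\xi$, the first convolution tends to the left side of (A.2), and the second tends to zero.

Hence $F_T<0$ a.e. on $(T-\xi_0,T)$ for large $T$, and Lemma 2.1 applies. ∎

### A.2 Proof of Theorem 3.1(i)

Proposition 4.3, proved independently in A.4, gives
$$\mathcal R^*(m)\ge(1-m)(1+\sqrt{1-m})/m.$$
Together with part (ii), this shows $\mathcal R^*(m)\sim2/m$. For $m\le1/2$ it also gives $\mathcal R^*(m)-1\ge1/(3m)\ge1/(3L)$.

It remains to find an absolute $\varepsilon_*\in(0,1]$ such that $F\ge0$ whenever
$$g=wg_0,\quad g_0\text{ nonincreasing},\quad w\text{ nondecreasing},\quad1\le w\le1+\varepsilon,\quad\varepsilon(1+L)\le\varepsilon_* .\tag{A.3}$$

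The map $g\mapsto F$ is continuous in $L^1$, and lowering the mass lowers $L$. By approximation from below, we may therefore take $g_0$ and $w$ to be right-continuous step functions with finitely many steps. Then $F-g/2$ is continuous on $(0,\infty)$, and (2.1) holds at every point there. In this section $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

By the product rule, $g(y)=\mu(y,\infty)$ with $\mu=\mu_+-\mu_-$, where
$$\mu_+(db)=-w(b-)\,dg_0(b)\ge-dg_0(b),\qquad\mu_-(db)=g_0(b)\,dw(b).$$
Define
$$Q(a)=1-\int_0^ag,\qquad M(a)=\frac1a\int_0^ayg(y)\,dy,$$
$$\psi(a)=Q(a)+M(a)=1-m+\int_0^\infty\min(1,y/a)\,g(y)\,dy .$$
The function $\psi$ is nonincreasing, $a\psi(a)$ is nondecreasing, and $M(a)\ge ag_0(a-)/2$. For $y>0$ we have $\rho(y)=\rho_+(y)-\rho_-(y)$, where
$$\rho_\pm(y)=\int_{b>y}Q(b-y)\,\mu_\pm(db)\ge0.$$

We use Vigon's theorem in the following form ([14]; see [4, Theorems 1.1 and 1.3]). Let
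$$\phi(\omega)=q+\mathrm i\beta\omega+\int_0^\infty(1-e^{-\mathrm i\omega y})\gamma(y)\,dy,\tag{A.4}$$
where $q,\beta\ge0$, and $\gamma\ge0$ is nonincreasing with $\int\min(1,y)\gamma(y)\,dy<\infty$. Then $e^{-t|\phi|^2}=\widehat P_t$ for the transition laws $P_t$ of a symmetric, possibly killed, Lévy process. For a.e. $x>0$, its Lévy measure gives $(x,\infty)$ the mass
$$\int_0^\infty\Big(q+\int_u^\infty\gamma\Big)\gamma(x+u)\,du+\beta\gamma(x).\tag{A.5}$$

**Lemma A.1 (Overlap of the even candidate).** *There are absolute constants $\varepsilon_0,c_0\in(0,1]$ with the following property. If $\varepsilon\le\varepsilon_0$, $F\ge0$ and $M(a)\ge\psi(a)/24$, then*
$$\int_{2a}^\infty F(z)F(z+y)\,dz\ge c_0\,\frac{\psi(a)^2}a,\qquad0\le y\le a.$$

*Proof.* By scaling, take $a=1$.

*Step 1: a Fourier bound.* Put $\phi=1-\widehat g$ and
$$\phi_b(\omega)=\int_0^b(1-e^{-\mathrm i\omega y})\,dy,\qquad N_b(\omega)=\int_0^b\min(1,\omega y)\,dy .$$
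For $\omega>0$ we have $N_b(\omega)\asymp\min(b,\omega b^2)$ and
$$\phi(\omega)=1-m+\int\phi_b(\omega)\,\mu(db),\qquad \psi(1/\omega)=1-m+\int N_b(\omega)\,\mu(db).$$
Since $g_0(b)N_b(\omega)\le\psi(1/\omega)$,
$$\int N_b(\omega)\,\mu_-(db)\le\varepsilon\psi(1/\omega),\qquad\int N_b(\omega)\,|\mu|(db)\le3\psi(1/\omega).\tag{A.6}$$
Also
$$\operatorname{Re}\phi_b(\omega)+\operatorname{Im}\phi_b(\omega)=\frac{\omega b-\sin\omega b+1-\cos\omega b}{\omega}\asymp N_b(\omega).$$
Hence $|\phi(\omega)|\gtrsim\psi(1/\omega)$ when $\varepsilon$ is small enough.

For $\omega\ge2$, direct estimation and integration by parts give
$$|\phi_b(\omega\pm1)-\phi_b(\omega)|\lesssim\min(b^2,b/\omega)\lesssim N_b(\omega)/\omega,$$
$$|\phi_b(\omega+1)+\phi_b(\omega-1)-2\phi_b(\omega)|\lesssim\min(b^2,1)/\omega\lesssim N_b(1)/\omega .$$
For complex $z\ne0$ and $p$,
$$0\le|z+p|-|z|-\frac{\operatorname{Re}(p\bar z)}{|z|}\le\frac{|p|^2}{2|z|}.$$
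Let $\Delta(\omega)=|\phi(\omega+1)|+|\phi(\omega-1)|-2|\phi(\omega)|$. Combining these bounds with (A.6), we get
$$|\Delta(\omega)|\lesssim\frac{\psi(1)}\omega+\frac{\psi(1/\omega)}{\omega^2}\lesssim\frac{\psi(1)}{\omega},\qquad\omega\ge2 .$$
The function $\Delta$ is even, and $|\phi|\lesssim\psi(1)$ on $[-3,3]$. Therefore
$$|\Delta(\omega)|\lesssim\frac{\psi(1)}{1+|\omega|},\qquad\omega\in\mathbb R.\tag{A.7}$$
Note that $\Delta$ is the Fourier transform of $2(1-\cos z)F(z)$.

*Step 2: compactness.* Suppose the lemma fails. Then there are kernels with $\varepsilon_n\to0$, $F_n\ge0$ and $M_n(1)\ge\psi_n(1)/24$, and points $y_n\to y\in[0,1]$, such that
$$\psi_n(1)^{-2}\int_2^\infty F_n(z)F_n(z+y_n)\,dz\to0 .\tag{A.8}$$
On $[0,\infty]$, consider the signed measures
$$\pi_n(db)=\frac{N_b(1)\mu_n(db)+(1-m_n)\delta_\infty(db)}{\psi_n(1)}.$$
They have mass one and negative part at most $\varepsilon_n$. Along a subsequence they converge weakly to a probability measure $\pi$. The ratio $M_n(1)/\psi_n(1)$ is the $\pi_n$-integral of $\min(b,1)^2/\{2N_b(1)\}$. This function extends continuously to $[0,\infty]$ and vanishes at $\infty$, so $\pi\ne\delta_\infty$.

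For $\omega\ne0$, the function $b\mapsto\phi_b(\omega)/N_b(1)$ also extends continuously, with values $\mathrm i\omega$ at $0$ and $1$ at $\infty$. Thus $(1-\widehat g_n(\omega))/\psi_n(1)$ converges to a function $\phi_\infty(\omega)$ of the form (A.4), with
$$q=\pi\{\infty\},\qquad\beta=\pi\{0\},\qquad\gamma(x)=\int_{(x,\infty)}\frac{\pi(db)}{N_b(1)} .$$
Since $\pi\ne\delta_\infty$, either $\beta>0$ or $\gamma\not\equiv0$.

If $\beta>0$, the process in Vigon's theorem has a Gaussian component. If $\gamma\not\equiv0$, then by (A.5) its Lévy measure dominates the density
$$\int_{b>|x|}\Big(q+\int_{b-|x|}^\infty\gamma\Big)(-d\gamma)(b),$$
which is positive for small $x\ne0$. In both cases each $P_t$ dominates an a.e. positive density, because it has a Gaussian or compound Poisson convolution factor with this property.

The same then holds for $\Pi=(4\pi)^{-1/2}\int_0^\infty P_t\,t^{-3/2}dt$, where $\pi$ in the prefactor is the usual constant. By subordination,
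$$|\phi_\infty(\omega)|=q+\int(1-\cos\omega z)\,\Pi(dz).$$

Put $v_n(z)=2(1-\cos z)F_n(z)/\psi_n(1)$. By (A.7), dominated convergence and Plancherel's theorem, $v_n$ converges in $L^2$ to a function $v$ with $v(z)\,dz=2(1-\cos z)\Pi(dz)$. Thus $v>0$ a.e., and
$$\int_2^\infty v_n(z)v_n(z+y_n)\,dz\to\int_2^\infty v(z)v(z+y)\,dz>0.$$
Since $0\le v_n\le4F_n/\psi_n(1)$, this contradicts (A.8). ∎

Set $c_1=c_0/96$, $c_*=c_1/672$ and $\varepsilon_*=\min(\varepsilon_0,c_*/8)$.

**Lemma A.2 (Self-improvement).** *Under (A.3), if $F\ge c_*g_0$ on $(0,\infty)$, then $F\ge\frac32c_*g_0$ on $(0,\infty)$.*

*Proof.* Fix $x>0$ with $g_0(x)>0$. Let $s$ be the largest number in $[0,x/3]$ with $g_0(x-s)\le8g_0(x)$, and put $I=[x-s,x+s]$.

Start a random walk at $x$. At each step it dies with probability $1-m$, and otherwise moves with the even density $F/m$. Let $\sigma$ be its expected occupation measure, including time zero, before it dies or leaves $I$. This measure is symmetric about $x$. Put $\tau=\sigma(I)$.

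For $y\in I$, the points $z$ and $y-z$ both lie in $I$ only for a null set of $z$. Hence (2.1) gives
$$F(y)=\tfrac12\{\rho(y)+E(y)\}+\int_IF(y-z)F(z)\,dz,$$
where
$$E(y)=\int_{\{z\notin I,\ y-z\notin I\}}F(z)F(y-z)\,dz .$$
Iterating this identity yields
$$2F(x)=\int(\rho_++E)\,d\sigma-\int\rho_-\,d\sigma.\tag{A.9}$$

*Step 1: the negative term.* The measure $\sigma$ is dominated by the translate to $x$ of $\sum_{n\ge0}F^{*n}=U*\check U$. The function $Q\mathbf 1_{[0,\infty)}$ is the distribution function of $\delta-g$, and $(\delta-g)*U=\delta-k$. With $z=b-x$, we obtain
$$\begin{aligned}\int_{y<b}Q(b-y)\,\sigma(dy)&\le\big((\delta-k)*\check U\big)(-\infty,z]\\&=\int_{u\ge-z}\Big(\sqrt{1-m}+\int_{z+u}^\infty k\Big)U(du)\\&\le1+\int_0^\infty k(v)\,U[-z,v-z]\,dv .\end{aligned}$$
The renewal inequality $U[-z,v-z]\le U[0,v]$ and (A.1) bound this by $1+L/2$. Only $b>x-s$ contributes, and $\mu_-(x-s,\infty)\le8\varepsilon g_0(x)$. Therefore
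$$\int\rho_-\,d\sigma\le8\varepsilon(1+L/2)g_0(x)\le c_*g_0(x).$$
By (A.9), it suffices to prove
$$\int(\rho_++E)\,d\sigma\ge4c_*g_0(x).\tag{A.10}$$

To do so, put $\Psi(a)=1-m+\int\min(1,z^2/a^2)F(z)\,dz$. Since $1-\sin u/u\ge\min(1,u^2)/7$,
$$\Psi(a)\le7a\int_0^{1/a}|1-\widehat g(\omega)|\,d\omega\le14\psi(a).$$
In particular $\Psi(x/3)\le42\psi(x)$. We distinguish two cases.

*Step 2: the case $\tau\Psi(x/3)\le1/2$.* Call a step short if its length is at most $x/3$. The probability that the sojourn in $I$ includes a death or a long step is at most $\tau(1-m+\int_{|z|>x/3}F)$. The sum of its short steps has second moment $\tau\int_{|z|\le x/3}z^2F(z)\,dz$.

If $s=x/3$, Chebyshev's inequality would give $1\le\tau\Psi(x/3)$. Hence $s<x/3$, and so $F\ge8c_*g_0(x)$ on $(0,x-s)$.

By symmetry, the walk leaves $I$ to the left by a short step with probability at least $1/4$. That is,
$$\int\sigma(dy)\int_{\{y-x/3\le z<x-s\}}F(y-z)\,dz\ge\tfrac14 .$$
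For these $z$ we have $0<y-z<z<x-s$. Both $z$ and its image $y-z$ therefore contribute to $E(y)$, and the two ranges are disjoint. Thus $\int E\,d\sigma\ge2\cdot8c_*g_0(x)/4$, which gives (A.10).

*Step 3: the case $\tau\Psi(x/3)>1/2$.* Now $\sigma[x-s,x]\ge\tau/2\ge1/\{168\psi(x)\}$. It is enough to show
$$\rho_+(y)+E(y)\ge c_1\psi(x)g_0(x),\qquad x-s\le y\le x.\tag{A.11}$$
For such $y$ and any $a\ge x$, we have $E(y)\ge\int_{2a}^\infty F(z)F(z+y)\,dz$. Let $x'=\min\{u:g_0(u)<g_0(x)/2\}$, so that $x'>x$. One of the three terms in
$$\psi(x)=Q(x')+M(x)+\int_x^{x'}g$$
is at least $\psi(x)/3$.

- If it is the first, then $\rho_+(y)\ge Q(x')\,\mu_+(x,x']\ge\psi(x)g_0(x)/6$.
- If it is the second, Lemma A.1 with $a=x$ gives $E(y)\ge c_0\psi(x)^2/x\ge c_0\psi(x)g_0(x)/2$.
- If it is the third, then $x'g_0(x)\ge\psi(x)/6$, and so
$$\psi(x')\ge M(x')\ge x'g_0(x)/4\ge\psi(x)/24\ge\psi(x')/24.$$
Lemma A.1 with $a=x'$ gives $E(y)\ge c_0\psi(x)g_0(x)/96$.

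Each alternative proves (A.11). ∎

**Conclusion of the proof.** For $0<t\le1$, let $F_t$ be the even candidate of $tg$. It depends continuously on $t$ in $L^1$ and in the uniform norm. Hence the set
$$\mathcal T=\{t:\ F_t\ge c_*tg_0\text{ on }(0,\infty)\}$$
is closed in $(0,1]$. Let $(0,B)$ be the interval on which $g_0>0$. The step function $g_0$ is bounded away from zero there.

Suppose that $F_t\ge c_*tg_0$ on $(0,B)$ and that its negative part satisfies $\|F_t^-\|_1<1-m$. Outside $(-B,B)$ the term $\rho$ in (2.1) vanishes, so $F_t=\frac12F_t*F_t\ge-F_t^+*F_t^-$ there. Therefore
$$\|F_t^-\|_1\le\|F_t^+\|_1\|F_t^-\|_1,\qquad \|F_t^+\|_1=tm+\|F_t^-\|_1<1.$$
It follows that $F_t^-=0$, so $t\in\mathcal T$.

Both suppositions hold for small $t$, because $F_t=t(g+\check g)/2+O(t^2)$ in both norms. By Lemma A.2, they also hold near every point of $\mathcal T$. Thus $\mathcal T$ is nonempty, open and closed, and $1\in\mathcal T$. ∎

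### A.3 Proof of Theorem 4.1

Let $g=mh$. Since $\int_0^\eta\ell_g\le-\log(1-\int_0^\eta g)$, there is a sequence $\eta\downarrow0$ along which
$$\eta^{-1}\int_{-\eta}^\eta\ell_g\to0 .\tag{A.12}$$
If $G$ were a two-sided match, Lemma 2.2 with $t_0=0$ would bound $\ell_g=\ell_G\ge G^{*j}/j$ away from zero near the origin. This contradicts (A.12), so $g$ is rigid.

For the general offspring law, put $G=m'\varphi$, and let $W(\omega)$ be the Fourier transform of one cluster. Conditioning on the first generation gives $\mathbb EW=(1-\widehat G)^{-1}$ and
$$(1-m')\,\mathbb E|W|^2=|\mathbb EW|^2\{1+(v-m')|\widehat\varphi|^2\}.$$
The spectrum is the immigrant rate times $\mathbb E|W|^2$, and it tends to the intensity at infinity. Equality of spectra therefore gives
$$\widehat{\ell_g}-\widehat{\ell_G}=\log\{1+(v-m')|\widehat\varphi|^2\}\ge0 .$$
Test against the triangle $\eta^{-1}(1-|t|/\eta)_+$ and use $\ell_G\ge0$. With $\operatorname{sinc}u=\sin u/u$, this gives
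$$\frac1{2\pi}\int\operatorname{sinc}^2(\eta\omega/2)\log\{1+(v-m')|\widehat\varphi(\omega)|^2\}\,d\omega\le\eta^{-1}\int_{-\eta}^\eta\ell_g .$$
By (A.12) and Fatou's lemma, $v=m'$. Thus $G$ matches $g$, and rigidity gives the conclusion. ∎

### A.4 Proof of Proposition 4.3

Write $C=\mathcal R(h)$, and let $\circledast$ denote convolution in space only. For nonnegative $p$ supported in $\{t>0\}$, put
$$p^\sharp(t,x)=\mathbf 1_{\{t>0\}}\operatorname*{ess\,sup}_{s>t}p(s,x).$$
Suppose $q(t,x)=q_0(t)f(x)$ is also nonnegative and supported in $\{t>0\}$. Splitting the time argument of $p$ at $t$ gives
$$(q*p)^\sharp\le q^\sharp*p+\|q\|_1\,f\circledast p^\sharp.\tag{A.13}$$
We also have $f\circledast p\le Dp$ whenever $p=\sum_{j\ge1}p_j(t)f^{*j}(x)$ with $p_j\ge0$.

Since $g^\sharp\le Cg$, induction using (A.13) yields
$$(g^{*n})^\sharp\le C\sum_{l=1}^n(mD)^{n-l}g^{*l}.\tag{A.14}$$
The $s_n$ decrease, so $k^\sharp\le Ck/(1-mD)$. On $\{t>0\}$ it follows that
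$$k*\check k\le\sum_{j\ge1}s_jm^j\,f^{*j}\circledast k^\sharp\le C\,\frac{1-\sqrt{1-mD}}{1-mD}\,k\le k .$$
Thus $F\ge0$. The function $F$ is even in $(t,x)$ and in $x$, and hence also in $t$. ∎

### A.5 Proof of Theorem 4.2

**The case $h(0+)=0$.** Integrating a two-sided match over space would give a two-sided match of $mh$ on the line. Theorem 4.1 excludes this, so $g$ is rigid. From now on assume $h(0+)>0$.

**A two-sided match forces $D<\infty$.** We may assume $d\ge1$. Let $G$ be a two-sided match, and write $\ell=\ell_g=\ell_G$. Implied constants in this part may depend on $g$ and $G$, but not on $x$ or $u$.

Choose $t_0>0$ such that $h$ is bounded away from zero on $(0,2t_0)$. By Lemma 2.2 there are $y_\pm\in\mathbb R^d$ and a set $B=\{|t|<\eta,\ |x|<\eta\}$, with $0<\eta<\min(1,t_0/2)$, such that suitable powers of $G$ are bounded away from zero on $(\pm t_0,y_\pm)+2B$. By (2.2), for every $x$,
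$$\int_{(t_0,x)+B}\Lambda_G\lesssim\operatorname*{ess\,inf}_{(0,\,x+y_-)+B}\ell,\qquad\int_{-(t_0,x)+B}\Lambda_G\lesssim\operatorname*{ess\,inf}_{(0,\,-x+y_+)+B}\ell .$$
The two left sides add up to $\int_{(t_0,x)+B}\ell$.

For $n\ge2$ and $t>0$ we have $h^{*n}(t)\le\|h\|_\infty^2t$. Hence $\ell(t,x')\le\|h\|_\infty f(x')+O(|t|)$, uniformly in $x'$. Put $Y=\max|y_\pm|+1$. Given $u\ne0$, take $x=u+Yu/|u|$. Both sets on the right then lie in $\{|x'|>|u|\}$, so letting $t\to0$ gives
$$\int_{(t_0,x)+B}\ell\lesssim f(u).\tag{A.15}$$

The density $f$ is positive near the origin. We can therefore fix $n\ge3$ such that $f^{*(n-2)}*\mathbf 1_{\{|\cdot|<\eta\}}$ is bounded away from zero on the ball of radius $Y+2$. The function $h^{*n}$ is bounded away from zero near $t_0$, and $\ell\ge g^{*n}/n$. Thus
$$\int_{(t_0,x)+B}\ell\gtrsim\int_{|x'-u|<2}(f*f)(x')\,dx'\gtrsim(f*f)(u).$$
For $|u|\ge1$, the last step holds because $f*f$ is radially nonincreasing and the domain contains a unit ball inside $\{|x'|\le|u|\}$. For $|u|<1$, the domain contains the unit ball about the origin, and $f*f$ is bounded. Comparison with (A.15) gives $D<\infty$.

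**If $D<\infty$, a two-sided match exists.** Put $C=\sup h/h(0+)$ and
$$b(t,x)=\tfrac13mh(0+)\,\mathbf 1_{(0,\eta)}(t)f(x),\qquad\beta=\|b\|_1 .$$
Take $\eta$ so small that $b\le g/2$ and $\beta D\le1/2$. Define
$$r=\sum_{n\ge1}b^{*n},\qquad a=(g-b)*(\delta+r),\qquad G=a+\check b-a*\check b .$$
Then
$$1-\widehat G=(1-\widehat g)\,\frac{1-\overline{\widehat b}}{1-\widehat b},$$
so $|1-\widehat G|=|1-\widehat g|$ and $\int G=m$. It remains to check that $G$ is nonnegative and two-sided.

Since $b^\sharp=b$, the argument for (A.14) gives $r^\sharp\le2r$. Also $r\le a$ and $(g-b)^\sharp\le2C(g-b)$. By (A.13), $a^\sharp\le2(C+D)a$. On $\{t>0\}$ we therefore have
$$a*\check b\le\beta\,f\circledast a^\sharp\le2\beta D(C+D)\,a .$$

On the same half-space, only times below $\eta$ in $a$ contribute to $b*\check a$. Since $a\le\sum_{j\ge0}g*b^{*j}$,
$$b*\check a\le b\sum_{j\ge0}\eta\|h\|_\infty\beta^jD^{j+1}\le2\eta D\|h\|_\infty\,b .$$

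For small $\eta$, both coefficients are at most $1/2$. Then $G\ge(a+\check b)/2$, so $G$ is a two-sided match. ∎
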